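# How Many Draws Does Split-and-Merge Bayes Need? Sharp Thresholds for Powered Subset Posteriors in Regular Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A split-and-merge method takes three steps: (i) cut $n$ observations into $k$ subsets of size $m$, (ii) take $N$ draws from each subset posterior raised to a power $\gamma\in[1,k]$, (iii) merge the draws. Consensus Monte Carlo uses $\gamma=1$. WASP and the double-parallel algorithm use $\gamma=k$. We determine how large $N$ must be for smooth i.i.d. models of fixed dimension, independent draws, and merging rules that see only the draws. Let $q$ be the odd integer with $m^{q-2}\lesssim k\ll m^q$. The full data posterior can be recovered in total variation, uniformly over a class of regular models, if and only if $N/\gamma^{q-2}\to\infty$. For $\gamma=k$, two draws per subset suffice when $1\ll k\ll\sqrt n$. Every rule needs $N\gg k$ once $k$ reaches $\sqrt n$, then $N\gg k^3$ once it reaches $n^{3/4}$, and so on. For $\gamma=1$ and sufficiently smooth models, an explicit rule succeeds for $k$ up to $n^{1-\epsilon}$ with $N\to\infty$ arbitrarily slowly. The lower bound uses only correctly specified models.

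## 1. Motivation

The double-parallel algorithm (Liang, 2016; Xue and Liang, 2019) raises each subset likelihood to the power $k$, shifts the subset posteriors to their average mean, and mixes them. Its theory requires $k=O(\sqrt n)$, so each machine must still hold at least about $\sqrt n$ observations. This restriction could come from the merging rule, from the power $k$, or from splitting itself.

With infinitely many draws nothing is lost, because the subset posteriors determine the full posterior. The question is therefore how many draws the best rule needs. We answer it for the regular models of Section 5 and for rules that see only independent draws. For $k=n^\alpha$, the necessary and sufficient conditions are as follows.

| Number of subsets | Power $k$ | Power $1$ |
|---|---|---|
| $0<\alpha<1/2$ | $N=2$ suffices | $N\to\infty$ |
| $1/2\le\alpha<3/4$ | $N/k\to\infty$ | $N\to\infty$ |
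| $3/4\le\alpha<5/6$ | $N/k^3\to\infty$ | $N\to\infty$ |
| $\frac{q-2}{q-1}\le\alpha<\frac q{q+1}$, $q\ge3$ odd | $N/k^{q-2}\to\infty$ | $N\to\infty$ |

Thus the barrier at $\sqrt n$ is caused by the power. A powered subset posterior has width $(\gamma m)^{-1/2}$ but lies at distance $m^{-1/2}$ from the full posterior. Merging requires extrapolating its log-density over $\sqrt\gamma$ standard deviations. The degree of the extrapolating polynomial must rise with $k$, and each extra degree multiplies the Monte Carlo variance by $\gamma$.

## 2. Split-and-Merge Strategies

- **Power 1.** Scott et al. (2016) average draws, which is exact for Gaussian subset posteriors. Neiswanger, Wang and Xing (2014) and Wang et al. (2015) multiply density estimates. The available error bounds for such products deteriorate rapidly with $k$ (Bardenet, Doucet and Holmes, 2017).
- **Power $k$.** This is used by WASP (Srivastava et al., 2015), quantile averaging (Li, Srivastava and Dunson, 2017), the double-parallel algorithm, and SwISS (Vyner, Nemeth and Sherlock, 2023). Liang (2016) bounds the squared error of the merged mean by $O(m^{-2})$. This bound is negligible on the posterior scale only if $k=o(\sqrt n)$.
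- **Richer messages.** Some methods also use values or derivatives of the log-density (Nemeth and Sherlock, 2018; Jordan, Lee and Yang, 2019; de Souza et al., 2022; Chan et al., 2023; Trojan, Fearnhead and Nemeth, 2024). For point estimation, Zhang, Duchi and Wainwright (2013) pass $\sqrt n$ by refitting on subsamples of each subset. Our lower bound does not apply to these methods.

Rudolf, Smith and Quiroz (2024) describe the theory of parallel MCMC as poorly understood. We know of no earlier result that gives the necessary and sufficient $N$ as a function of $m$, $k$ and $\gamma$ in regular models.

## 3. Data Parallel with a Corrected Center

Let $X_{ji}$, $j\le k$, $i\le m$, be i.i.d., with $n=km$ and $\theta\in\mathbb R^p$. For a likelihood $f$ and a prior density $\pi$, put

$$U_j(\theta)=-\frac1m\sum_{i=1}^m\log f(X_{ji}|\theta)-\frac1n\log\pi(\theta),\qquad \bar U=\frac1k\sum_jU_j,\qquad \lambda=\gamma m .$$

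The full data posterior is $\Pi\propto e^{-n\bar U}$, and the $j$th subset posterior is $\pi_j\propto e^{-\lambda U_j}$. The choices $\gamma=1$ and $\gamma=k$ give the subset posteriors of consensus Monte Carlo and of the double-parallel algorithm.

Fix an odd integer $q\ge1$. Let $\mu_j$ be the mean of $\pi_j$, and let $Z_j=\sqrt\lambda(\vartheta-\mu_j)$ with $\vartheta\sim\pi_j$. Let $\varphi(z)$ be the vector of all monomials of degree at most $q-1$, and put

$$A_j=E_{\pi_j}\,\varphi(Z_j)\varphi(Z_j)^T,\qquad B_j=E_{\pi_j}\,\nabla\varphi^T(Z_j).$$

Here $B_j$ has one row for each partial derivative. For a matrix $J$ that approximates $A_j^{-1}$, define

$$\Psi_j(\theta,J)=\lambda^{-1/2}B_j\sum_{i=0}^{q^2-1}(I-JA_j)^iJ\,\varphi\big(\sqrt\lambda(\theta-\mu_j)\big).\tag{1}$$

This is a polynomial extrapolation of $\nabla U_j(\theta)$.

It has an exactly unbiased estimator based on a fixed number $L=L(p,q)$ of draws. Expand (1) into products of central moments and coordinates of $\theta-\mu_j$. Within each product, use a new draw for each expectation and for each occurrence of $\mu_j$. For instance, when $p=1$, the product $\operatorname{Var}(\vartheta)\,(\theta-\mu_j)$ becomes $(\vartheta_1-\vartheta_2)(\vartheta_1-\vartheta_3)(\theta-\vartheta_4)$. Let $\hat\Psi_j(\theta,J)$ be the average of this estimator over $\lfloor N/L\rfloor$ disjoint blocks of draws.

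**Algorithm.**

1. (Pilot) Let $\theta^{(0)}$ be the mean of all draws. Split the draws of each subset into disjoint pairs, and let $\hat\Sigma$ be the average of $\lambda(\vartheta-\vartheta')(\vartheta-\vartheta')^T/2$ over all pairs. If $q=1$, return $\mathcal N(\theta^{(0)},\hat\Sigma/n)$.
2. (Extrapolation) Let $\hat J$ be the inverse of $E\varphi\varphi^T$ under $\mathcal N(0,\hat\Sigma)$. Put $\hat G(\theta,J)=k^{-1}\sum_j\hat\Psi_j(\theta,J)$.
3. (Recentering) Set $\theta^{(t+1)}=\theta^{(t)}-\hat\Sigma\,\hat G(\theta^{(t)},\hat J)$ for $t=0,\dots,q-1$. Return $\mathcal N(\theta^{(q)},\hat\Sigma/n)$.

If $\hat\Sigma$ is singular, or if $q\ge3$ and $N<L$, return any distribution.

The ingredients are known. Formula (1) uses the integration by parts behind score matching (Hyvärinen, 2005). Unbiased estimation of polynomials in moments goes back to Halmos (1946). Truncated Neumann series with independent factors appear in Agarwal, Bullins and Hazan (2017).

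## 4. Posterior Consistency

A *merging rule* receives $N$ draws from each $\pi_j$, all independent given the data, and returns a probability measure $\hat\Pi$. It may be randomized and may use unlimited computation. It may depend on $m,k,\gamma,N$, the prior and the class of models, but not on which model in the class is in use. A sequence of rules is *consistent* at a model if $E\,d_{TV}(\hat\Pi,\Pi)\to0$.

We state the lower bound for the smaller distance

$$d_K(\hat\Pi,\Pi)=\sup_a|\hat\Pi(\theta_1\le a)-\Pi(\theta_1\le a)|.$$

It is then informative also for rules that return a discrete measure, as WASP does.

## 5. Theoretical Justification

Fix $p$, an odd integer $q\ge1$, and positive constants $c_0,b_0,b_1,b_2,\dots$

**A1** The parameter space is $\Theta=[-1,1]^p$. The prior density is positive and has $q+2$ continuous derivatives on $\Theta$.

**A2** The function $\log f(x|\cdot)$ has $q+2$ continuous derivatives on $\Theta$. Those of orders $1,\dots,q+2$ are bounded by $M(x)$, where $EM(X)^r\le b_r$ for every integer $r\ge1$.

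**A3** For some $\theta^*$ at distance at least $b_0$ from the boundary, $R(\theta):=E\{\log f(X|\theta^*)-\log f(X|\theta)\}\ge b_0|\theta-\theta^*|^2$ on $\Theta$.

**A4** $c_0m^{q-2}\le k\le m^q$, $\ 1\le\gamma\le k$, and $N\ge2$.

Let $\mathcal M$ be the class of all models, meaning pairs of a likelihood and a data distribution, that satisfy A2 and A3. Correct specification is not required.

**Theorem 1.** *Under A1–A4, the algorithm of Section 3 satisfies*

$$\sup_{\mathcal M}E\,d_{TV}(\hat\Pi,\Pi)\le C\varrho,\qquad \varrho=\sqrt{\frac{\gamma^{q-2}}N}+\sqrt{\frac k{m^q}}+\frac1{\sqrt m},$$

*where $C$ depends only on $p,q,c_0$, the $b_r$ and the prior.*

**Theorem 2.** *Let the prior be uniform. There are constants $b_0,b_1,\dots$ and $c>0$, depending only on $p,q,c_0$, with the following property. Suppose that A4 holds, that $m\to\infty$, and that $N\le\nu\gamma^{q-2}$ for a constant $\nu\ge1$. Consider any sequence of merging rules.*

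*(a) With the supremum taken over the correctly specified models in $\mathcal M$,*
$$\liminf_n\ \sup\,E\,d_K(\hat\Pi,\Pi)\ge c/\sqrt\nu .$$

*(b) If $k/m^{q-2}\to\infty$, there is a single correctly specified model in $\mathcal M$, depending on the rules but not on $n$, at which $\limsup_nE\,d_K(\hat\Pi,\Pi)\ge c/\sqrt\nu$.*

**Corollary.** *Take the uniform prior and the class $\mathcal M$ of Theorem 2, or any larger class defined by A2 and A3. Assume A4 and $k/m^q\to0$. Rules that are consistent uniformly over $\mathcal M$ exist if and only if $N/\gamma^{q-2}\to\infty$. If also $k/m^{q-2}\to\infty$, the same condition is necessary and sufficient for rules that are consistent at each fixed model in $\mathcal M$.*

Sufficiency follows from Theorem 1. For necessity, apply Theorem 2 along a subsequence on which $N/\gamma^{q-2}$ is bounded. The case $q=1$ is the familiar regime of the papers in Section 2. The main content is the case $q\ge3$.

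### 5.1 Proof of Theorem 1

We may assume that $m$ is large and $\varrho$ is small. In particular, $N\ge L$ when $q\ge3$.

Write $Y=O_*(a)$ if every moment of $|Y|/a$ is bounded, uniformly over $\mathcal M$ and over the choices allowed by A4. Call an event *negligible* if its probability is $O(m^{-r})$ for every $r$. A variable that is $O_*(m^C)$ and vanishes outside a negligible event is $O_*(m^{-r})$ for every $r$, by the Cauchy–Schwarz inequality. Since $\Theta$ is compact and $\lambda\le n\le m^{q+1}$, it suffices to prove the estimates of Lemmas 1 and 2 outside negligible events.

Put $H=\nabla^2R(\theta^*)\succeq2b_0I$ and

$$\xi_j=H^{-1}m^{-1/2}\sum_i\nabla\log f(X_{ji}|\theta^*),\qquad \bar\xi=k^{-1}\sum_j\xi_j .$$

The $\xi_j$ are i.i.d. and centered. By Rosenthal's inequality, $\xi_j=O_*(1)$ and $\bar\xi=O_*(k^{-1/2})$.

**Lemma 1.**

*(a) $\sqrt m(\mu_j-\theta^*)=\xi_j+O_*(m^{-1/2})$.*

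*(b) Each moment of $Z_j$ under $\pi_j$ differs from the corresponding moment of $\mathcal N(0,H^{-1})$ by $O_*(m^{-1/2})$. Outside a negligible event, the density of $Z_j$ is at most $Ce^{-c\lambda}$ on the boundary of its range.*

*(c) A minimizer $\hat\theta$ of $\bar U$ is interior outside a negligible event. It satisfies $\hat\theta=\theta^*+\bar\xi/\sqrt m+O_*(n^{-1})$ and $d_{TV}\big(\Pi,\mathcal N(\hat\theta,H^{-1}/n)\big)=O_*(n^{-1/2})$.*

*Proof.* Fix a small $c'>0$. By Rosenthal's inequality, applied to $M$ and at the points of a fixed finite net, the following hold outside a negligible event. The derivatives of $U_j$ of orders $1,\dots,q+2$ are bounded by a constant, and the first two derivatives of $U_j-R$ are bounded by $c'$ on $\Theta$.

Then $U_j$ is uniformly strongly convex on a fixed ball around $\theta^*$, and
$$U_j(\theta)-U_j(\theta^*)\ge b_0|\theta-\theta^*|^2-c'|\theta-\theta^*|\quad\text{on }\Theta .$$
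So $U_j$ has a unique minimizer $\hat\theta_j$, well inside that ball, and $U_j(\theta)-U_j(\hat\theta_j)\ge c|\theta-\hat\theta_j|^2$ on $\Theta$. Strong convexity gives $\hat\theta_j-\theta^*=O_*(m^{-1/2})$. Taylor's theorem then gives

$$\hat\theta_j=\theta^*+\xi_j/\sqrt m+O_*(m^{-1}),\qquad\nabla^2U_j(\hat\theta_j)=H+O_*(m^{-1/2}).$$

Consequently $\lambda\{U_j(\hat\theta_j+z/\sqrt\lambda)-U_j(\hat\theta_j)\}$ and $z^THz/2$ differ by at most $O_*(m^{-1/2})(|z|^2+|z|^3)$. Both are at least $c|z|^2$, and the first is defined on a set containing a ball of radius $c\sqrt\lambda$. Let $g$ be the density of $\sqrt\lambda(\vartheta-\hat\theta_j)$ and $g_0$ that of $\mathcal N(0,H^{-1})$. From $|e^{-a}-e^{-b}|\le|a-b|e^{-\min(a,b)}$ we obtain

$$\int(1+|z|)^r|g-g_0|\,dz=O_*(m^{-1/2})\quad\text{for every }r,$$

and also $g(z)\le Ce^{-c|z|^2}$. In particular $\sqrt\lambda(\mu_j-\hat\theta_j)=O_*(m^{-1/2})$. This proves (a) and (b). The same argument with $m$ and $\lambda$ both replaced by $n$ proves (c). ∎

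Lemma 1 and Rosenthal's inequality, applied conditionally on the data, give

$$\begin{aligned}\sqrt m(\theta^{(0)}-\theta^*)&=\bar\xi+O_*\big(m^{-1/2}+(\gamma kN)^{-1/2}\big),\\ \hat\Sigma&=H^{-1}+O_*\big(m^{-1/2}+(kN)^{-1/2}\big).\end{aligned}\tag{2}$$

For any center $\tilde\theta$, Lemma 1(c) also gives

$$d_{TV}\big(\mathcal N(\tilde\theta,\hat\Sigma/n),\Pi\big)\le C\sqrt n\,|\tilde\theta-\hat\theta|+C|\hat\Sigma-H^{-1}|+O_*(n^{-1/2}).\tag{3}$$

By (2), $\sqrt n(\theta^{(0)}-\hat\theta)=O_*(\sqrt{k/m}+(\gamma N)^{-1/2})$. Since $\gamma\le k$, this proves the theorem for $q=1$.

From now on $q\ge3$, so that $k\ge c_0m$ and $n^{-1/2}\le C/m$. Let $J_0$ be the inverse of $E\varphi\varphi^T$ under $\mathcal N(0,H^{-1})$. We use the coordinates

$$\theta=\theta^*+u/m,\qquad J=J_0+V/\sqrt m.\tag{4}$$

**Lemma 2.** *There is a nonrandom odd polynomial $h$, of degree at most $q$ and with bounded coefficients, such that for each fixed $(u,V)$,*

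$$\Psi_j(\theta,J)-\nabla U_j(\theta)=m^{-q/2}h(\xi_j)+O_*(m^{-(q+1)/2}).$$

*Proof.* Put $y=\sqrt m(\theta-\mu_j)=-\xi_j+O_*(m^{-1/2})$. The argument of $\varphi$ in (1) is $\sqrt\gamma\,y$.

By Lemma 1(b), $I-JA_j=O_*(m^{-1/2})$, and $A_j^{-1}$ is bounded outside a negligible event. The series in (1) equals $\{I-(I-JA_j)^{q^2}\}A_j^{-1}$. Since $\gamma\le m^q$, replacing it by $A_j^{-1}$ changes $\Psi_j$ by

$$O_*\big(\lambda^{-1/2}\gamma^{(q-1)/2}m^{-q^2/2}\big)=O_*(m^{-q-1/2}).$$

Let $s(z)=\sqrt\lambda\,\nabla U_j(\mu_j+z/\sqrt\lambda)$, which is minus the gradient of the log-density of $Z_j$. Integration by parts gives $E_{\pi_j}s(Z_j)\varphi(Z_j)^T=B_j$, up to a boundary term that is exponentially small by Lemma 1(b). Let $\mathcal P_j$ be the $L^2$ projection onto polynomials of degree at most $q-1$ under the law of $Z_j$. We have shown that

$$\nabla U_j(\theta)-\Psi_j(\theta,J)=\lambda^{-1/2}(s-\mathcal P_js)(\sqrt\gamma\,y)+O_*(m^{-q-1/2}).\tag{5}$$

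Let $T(z)$ be the homogeneous term of degree $q$ in the Taylor expansion of $\nabla R$ at $\theta^*$. We have $\nabla^{q+1}U_j(\mu_j)=\nabla^{q+1}R(\theta^*)+O_*(m^{-1/2})$. Hence

$$\lambda^{-1/2}s=s_0+\lambda^{-q/2}(T+r),\qquad|r(z)|\le O_*(m^{-1/2})\big(|z|^q+\gamma^{-1/2}|z|^{q+1}\big),$$

where $s_0$ is a polynomial of degree at most $q-1$ and is therefore fixed by $\mathcal P_j$.

Let $\mathcal P$ be the corresponding projection under $\mathcal N(0,H^{-1})$. By Lemma 1(b), the polynomials $\mathcal P_jr$ and $\mathcal P_jT-\mathcal PT$ have coefficients $O_*(m^{-1/2})$. At the point $\sqrt\gamma\,y$, these two polynomials and $r$ are all $O_*(m^{-1/2}\gamma^{q/2})$. So (5) equals

$$m^{-q/2}h(y)+O_*(m^{-(q+1)/2}),\qquad h(y)=\gamma^{-q/2}(T-\mathcal PT)(\sqrt\gamma\,y).$$

The coefficients of $h$ are bounded because $\gamma\ge1$. It is odd because $T$ is odd and the normal law is symmetric. Finally, $h(y)=-h(\xi_j)+O_*(m^{-1/2})$. ∎

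*Error at a fixed point.* Odd moments of the normalized centered sum $\xi_j$ are $O(m^{-1/2})$, so $Eh(\xi_j)=O(m^{-1/2})$.

The estimator from one block is $\lambda^{-1/2}$ times a polynomial with bounded coefficients in two kinds of variables:
$$\sqrt\lambda(\vartheta_a-\vartheta_b)=O_*(1)\qquad\text{and}\qquad\sqrt\lambda(\theta-\vartheta_a)=O_*(\sqrt\gamma).$$
Its degree in the second kind is at most $q-1$. Its second moment is therefore at most $C\gamma^{q-2}/m$. Given the data, the block estimators are independent and unbiased. Together with Lemma 2, this gives for fixed $(u,V)$

$$\|\hat G(\theta,J)-\nabla\bar U(\theta)\|_{L^2}\le C\Big\{\sqrt{\frac{\gamma^{q-2}}{nN}}+\frac{m^{-q/2}}{\sqrt k}+m^{-(q+1)/2}\Big\}\le\frac{C\varrho}{\sqrt n}.\tag{6}$$

*Error at a random point.* Replace $\nabla\bar U$ in (6) by its Taylor polynomial of degree $q$ at $\theta^*$. The change is at most $O_*(m^{-q-1})|u|^{q+1}$, uniformly over $\theta\in\Theta$. The difference in (6) then becomes a polynomial of bounded degree in $(u,V)$. The coefficients of such a polynomial are bounded by a constant times its largest absolute value on a fixed finite grid. Applying (6) on that grid, we obtain a random variable $\zeta\ge0$ with $\|\zeta\|_{L^2}\le C\varrho$ such that

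$$|\hat G(\theta,J)-\nabla\bar U(\theta)|\le n^{-1/2}\zeta\,(1+|u|+|V|)^C\quad\text{for all }\theta\in\Theta\text{ and all }J.\tag{7}$$

*The iteration.* The event $\{\zeta>1\}$ has probability at most $C\varrho$. Since $d_{TV}\le1$, we may discard it together with finitely many negligible events. The bounds below hold on the remaining event.

By (2), the coordinates (4) of $(\theta^{(0)},\hat J)$ are $O_*(1)$. Suppose that $\theta^{(t)}-\theta^*=O_*(1/m)$. Then $\theta^{(t)}\in\Theta$ outside a negligible event. Let $H_t$ be the average of $\nabla^2\bar U$ on the segment from $\hat\theta$ to $\theta^{(t)}$. Then

$$\theta^{(t+1)}-\hat\theta=(I-\hat\Sigma H_t)(\theta^{(t)}-\hat\theta)-\hat\Sigma\{\hat G(\theta^{(t)},\hat J)-\nabla\bar U(\theta^{(t)})\}.$$

By (2) and (7),

$$|\theta^{(t+1)}-\hat\theta|\le O_*(m^{-1/2})\,|\theta^{(t)}-\hat\theta|+n^{-1/2}\zeta\,O_*(1).$$

As $\zeta\le1$ and $n^{-1/2}\le C/m$, the supposition holds again at step $t+1$. After $q$ steps,

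$$\sqrt n\,|\theta^{(q)}-\hat\theta|\le O_*\big(\sqrt{k/m^{q+1}}\big)+\zeta\,O_*(1).$$

The right side has expectation at most $C\varrho$. Now (2) and (3) complete the proof. ∎

### 5.2 Proof of Theorem 2

It suffices to treat $p=1$. For larger $p$, append independent normal location coordinates that are the same in all the models below. Their draws act only as extra randomization.

**The case $q=1$.** Use the model $\mathcal N(\theta,1)$ with $\theta^*=0$. Here $kN\le\nu m$. Removing the truncation to $\Theta$ from all posteriors therefore changes the joint law of data and draws, and the risk, by $o(1)$. Without truncation, $\Pi=\mathcal N(\bar X,1/n)$. Given the draws, $\sqrt n\bar X$ is normal with variance $1/(1+\gamma N)\ge1/(2\nu)$. Take two conditionally independent copies of $\bar X$. The corresponding posteriors have expected distance at least $c/\sqrt\nu$, and the triangle inequality gives both (a) and (b).

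**The case $q\ge3$.** We construct two models whose subset log-likelihoods can be matched up to a term $m\delta(\theta-t_j)^q$, where $t_j$ is the subset mode. Draws lie near $t_j$ and hardly detect this term. Near the full posterior, however, its derivative has the same sign for every subset, so the center moves. The main task is to realize such a perturbation by correctly specified i.i.d. models.

*A family of models.* Put $d=q-1$, $S=(q+3)^2$ and $v(\theta)=(\theta,\theta^2,\dots,\theta^d)$. For a probability vector $w$ on $\{0,\dots,S\}^d$, let $P_w$ be the law of $X=G+W$, where $G\sim\mathcal N(0,I_d)$ and $W\sim w$ are independent. *Model $w$* has true parameter $0$ and density

$$f(x|\theta)=\exp\{x\cdot v(\theta)-K_w(\theta)\},\qquad K_w(\theta)=\log E_{P_w}e^{X\cdot v(\theta)},$$

with respect to $P_w$.

Fix two concentric open balls $\mathcal W\subsetneq\mathcal W'$ whose closures lie in the relative interior of the simplex. All constants below are uniform over these balls. The monomials of degree at most $S$ are linearly independent on the grid, and moments are polynomials in cumulants. Hence:

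> (F) For $w\in\mathcal W$, any sufficiently small change in the cumulants of $P_w$ of orders $1,\dots,S$ is achieved by some $w'\in\mathcal W'$, with $|w'-w|$ at most $C$ times the size of the change.

In model $w$ we have $R(\theta)=K_w(\theta)-EX\cdot v(\theta)$. Thus $R'(0)=0$, $R''(0)=\operatorname{Var}X_1\ge1$, and $R'''$ is bounded on $[-1,1]$. We restrict $\theta$ to $[-\rho,\rho]$, where $\rho$ is a small constant for which $R''\ge3/4$ on this interval. After rescaling the interval to $[-1,1]$, all these models satisfy A2 and A3 with common constants. The rescaling affects neither distance, so we keep the original scale.

*The perturbation.* Fix $w\in\mathcal W$. Translate the sample space of all models by one vector so that $P_w$ has mean zero. This does not change any likelihood function. Write $K=K_w$, $\mathcal I=K''(0)$ and

$$F_y(\theta)=K(\theta)-y\cdot v(\theta).$$

By the implicit function theorem, $F_y'(t)=0$ has a smooth solution $t(y)=y_1/\mathcal I+O(|y|^2)$ near $y=0$. Extend it to a smooth function of compact support on $\mathbb R^d$. Define $\psi(y)\in\mathbb R^d$ by

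$$\psi(y)\cdot v(\theta)=\theta^q-(\theta-t(y))^q+(-t(y))^q .$$

This is possible because the right side has degree at most $q-1$ in $\theta$ and no constant term. For $0<\delta\le\delta_0$, with $\delta_0$ small, $\Phi(y)=y+\delta\psi(y)$ is a diffeomorphism of $\mathbb R^d$ that fixes $0$. It satisfies

$$K(\theta)+\delta\theta^q-\Phi(y)\cdot v(\theta)=F_y(\theta)+\delta\{(\theta-t(y))^q-(-t(y))^q\}.\tag{8}$$

Let $Y$ be the mean of $m$ observations from $P_w$, and put $\varepsilon=\delta m^{1-q/2}$. For two laws with densities $g,g'$, write $d_H^2=\int(\sqrt g-\sqrt{g'})^2$.

**Lemma 3.** *For $\delta\le\delta_0$ and large $m$, there is $w'\in\mathcal W'$ with $|w'-w|\le C\delta$ such that:*

*(i) $K_{w'}(\theta)=K(\theta)+\delta\theta^q+e(\theta)$, where $|e^{(r)}(\theta)|\le C|\theta|^{S+1-r}$ for $r=0,1,2$ and $|\theta|\le1$;*

*(ii) the mean $\bar X$ of $m$ observations from $P_{w'}$ satisfies $d_H^2(\bar X,\Phi(Y))\le C(\varepsilon^2+m^{-q-1})$.*

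*Proof. Step 1: cumulants of $\Phi(Y)$.* We claim that for $s\le S$, the cumulants of order $s$ of $\sqrt m\,\Phi(Y)$ and of $\sqrt m\,Y$ differ by $O(\delta m^{1-s/2})$. This order count is classical (James and Mayne, 1962; Bhattacharya and Ghosh, 1978). We repeat it to keep track of $\delta$.

Expand the cumulant by multilinearity. Every term in the difference carries a factor $\delta$. Replace $\sqrt m\,\psi(Y)$ by its Taylor polynomial of degree $S$, at a cost of $O(m^{-S/2})$ in every $L^r$. It remains to bound $m^{-(\ell-s)/2}$ times a joint cumulant of $s$ monomials in $\sqrt m\,Y$ of total degree $\ell$.

By the formula of Leonov and Shiryaev (1959), this cumulant is a sum over those partitions of the $\ell$ factors that connect the $s$ monomials. Each summand is the product of the joint cumulants of the blocks. A partition with $b$ blocks thus contributes $O(m^{b-\ell/2})$, and connectedness forces $\ell\ge s+b-1$. The total order is $m^{s/2+b-\ell}\le m^{1-s/2}$, as claimed.

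Let $\Lambda(a)$ be the Taylor polynomial of degree $S$ at zero of $m^{-1}\log Ee^{ma\cdot\Phi(Y)}$. By the claim, its coefficients differ by $O(\delta)$ from those of the cumulant generating function of $P_w$.

*Step 2: correct specification.* Let $\Delta(\theta)$ be the Taylor polynomial of degree $S$ of $\Lambda(v(\theta))-K(\theta)-\delta\theta^q$. Its coefficients are $O(\delta)$. By (F), choose $w'$ whose cumulant generating function agrees to order $S$ with

$$\Lambda(a)-\Delta(a_1).$$

The first coordinate of $v(\theta)$ is $\theta$, so $K_{w'}$ agrees with $K+\delta\theta^q$ to order $S$. This proves (i).

The correction $\Delta$ is much smaller on the local scale. Put $\theta=u/\sqrt m$ and $\tau=\sqrt m\,t(Y)$. By (8), $m\Delta(u/\sqrt m)$ is the Taylor polynomial of degree $S$, in $u$, of

$$\log E\Big[e^{-mF_Y(u/\sqrt m)}\;e^{-\varepsilon\{(u-\tau)^q-(-\tau)^q\}}\Big].$$

The first factor is a likelihood ratio, so its expectation is identically one. Its Taylor coefficients in $u$ are polynomials in $\sqrt m\,Y$ with bounded coefficients. The second factor has constant term one, and its other Taylor coefficients are $\varepsilon$ times polynomials in $\tau$ and $\varepsilon$. Since $|\tau|\le C\sqrt m|Y|$, all coefficients of $m\Delta(u/\sqrt m)$ are $O(\varepsilon)$.

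It follows that the cumulants, and hence the moments, of

$$Z=\sqrt m\,\bar X\qquad\text{and}\qquad Z'=\sqrt m\,\Phi(Y)$$

of orders up to $S$ differ by $O(\varepsilon)$.

*Step 3: from moments to densities.* Let $\Gamma=D\Phi(0)\operatorname{Cov}(P_w)D\Phi(0)^T$, and let $g_\Gamma$ be the density of $\mathcal N(0,\Gamma)$. Since $\varepsilon\le m^{-1/2}$, both $Z$ and $Z'$ have mean $O(m^{-1/2})$ and covariance $\Gamma+O(m^{-1/2})$. We show that, uniformly on $|z|\le\log m$, each has a density of the form

$$g_\Gamma(z)\{1+Q(z)\}+O(m^{-q-3/2}),\tag{9}$$

where $Q$ is a polynomial of degree at most $6q+9$ with coefficients $O(m^{-1/2})$.

The characteristic function $\chi$ of $Z$ satisfies $|\chi(\omega)|\le e^{-|\omega|^2/2}$, because of the component $G$. For $|\omega|\le\log m$, Taylor's theorem gives

$$\log\chi(\omega)+\tfrac12\omega^T\Gamma\omega=\sum_{i=1}^{2q+3}m^{-i/2}Q_i(\omega)+O(m^{-q-2}\log^Cm),$$

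where $Q_i$ has degree at most $i+2$ and bounded coefficients. After exponentiation, the term of order $m^{-i/2}$ has degree at most $3i$. Fourier inversion gives (9) for $Z$, uniformly on $\mathbb R^d$.

The same argument gives (9) for $\sqrt m\,Y$, with $\operatorname{Cov}(P_w)$ in place of $\Gamma$. The density of $Z'$ at $z$ is the density of $\sqrt m\,Y$ at $\sqrt m\,\Phi^{-1}(z/\sqrt m)$, multiplied by $|\det D\Phi^{-1}(z/\sqrt m)|$. Expand these two smooth functions in powers of $m^{-1/2}$. The term of order $m^{-i/2}$ again has degree at most $3i$. This gives (9) for $Z'$, with a polynomial $Q'$.

Both $Z$ and $Z'$ are uniformly sub-Gaussian. By (9) and Step 2, the integral of $(Q-Q')g_\Gamma$ against any monomial of degree at most $S$ is therefore $O(\varepsilon+m^{-q-1})$. As $S\ge6q+9$, the coefficients of $Q-Q'$ are of the same order.

On the ball $|z|\le\log m$, both $1+Q$ and $1+Q'$ are at least $1/2$. The restrictions of $g_\Gamma(1+Q)$ and $g_\Gamma(1+Q')$ to this ball are within $O(m^{-q-1})$ of the two densities in $L^1$. Since $d_H^2$ is bounded by the $L^1$ distance,

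$$d_H^2(Z,Z')\le C\int(Q-Q')^2g_\Gamma+Cm^{-q-1}\le C(\varepsilon^2+m^{-q-1}).\qquad∎$$

Now set

$$\eta=c_1/\sqrt\nu,\qquad\varepsilon=\eta/\sqrt k,\qquad\delta=\eta\sqrt{m^{q-2}/k},$$

with $c_1>0$ small. By A4, $\delta\le c_1/\sqrt{c_0}\le\delta_0$.

Call model $w$ model 0, and call the model $w'$ of Lemma 3 model 1. Let $Y_j$ be the $j$th subset mean in model 0, and its image under $\Phi^{-1}$ in model 1. Put $t_j=t(Y_j)$. By (8), up to additive constants,

$$U_j=F_{Y_j}\ \text{ in model 0},\qquad U_j=F_{Y_j}+D_j\ \text{ in model 1},\qquad D_j(\theta)=\delta(\theta-t_j)^q+e(\theta).\tag{10}$$

Let $\mathbb Q_i$ be the joint law of $\mathbf Y=(Y_1,\dots,Y_k)$ and the draws in model $i$. Since $k\le m^q$, the event $\max_j|Y_j|\le m^{-1/2}\log m$ has $\mathbb Q_0$-probability tending to one. On this event, for $\rho$ small and $m$ large,

$$(F_{Y_j}+aD_j)''\ge1/2\quad\text{on }[-\rho,\rho],\qquad0\le a\le1.\tag{11}$$

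*The draws do not separate the models.* Let $\pi_{j,a}\propto\exp\{-\lambda(F_{Y_j}+aD_j)\}$. By (11), its mode is within $2|e'(t_j)|\le\lambda^{-1/2}$ of $t_j$. Also by (11), its ratio to the normal density with variance $2/\lambda$ centered at that mode decreases away from the mode. Hence $E_{\pi_{j,a}}|\vartheta-t_j|^r\le C_r\lambda^{-r/2}$ for every $r$.

Since $\|\partial_a\sqrt{\pi_{j,a}}\|_2^2=\operatorname{Var}_{\pi_{j,a}}(\lambda D_j)/4$, integration over $a$ gives

$$d_H^2(\pi_{j,0},\pi_{j,1})\le C\delta^2\lambda^{2-q}+C\lambda^2(m^{-1/2}\log m)^{2S+2}.$$

Multiply by $kN$. The first term becomes $C\eta^2N\gamma^{2-q}\le C\eta^2\nu$. The second tends to zero, because $kN\lambda^2\le\nu m^{q^2+q+2}$ and $S=(q+3)^2$.

The squared Hellinger distance is subadditive over products, and $d_{TV}\le d_H$. Using Lemma 3(ii) for the law of $\mathbf Y$, and the last display for the draws given $\mathbf Y$, we get

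$$d_{TV}(\mathbb Q_0,\mathbb Q_1)\le C\eta+C\eta\sqrt\nu+o(1)\le1/2\tag{12}$$

for small $c_1$ and large $n$.

*The full posteriors are separated.* By (10), the full posterior in model $i$ is a function $\Pi_i(\mathbf Y)$. We compare $\Pi_0(\mathbf Y)$ and $\Pi_1(\mathbf Y)$ under $\mathbb Q_0$, in the coordinate $\sqrt n\,\theta$.

Both negative log-densities have second derivative at least $1/2$, and these second derivatives tend to $\mathcal I$ uniformly on bounded sets. The slope at zero is $O_P(1)$ in model 0. Since $q-1$ is even and $k\to\infty$, the slope in model 1 exceeds it by

$$\frac{\sqrt n\,q\delta}k\sum_jt_j^{q-1}=\frac{q\eta}k\sum_j(\sqrt m\,t_j)^{q-1}\ \xrightarrow{\ P\ }\ q\eta\,(q-2)!!\;\mathcal I^{-(q-1)/2}.$$

By dominated convergence, the two posteriors are asymptotically normal with common variance $1/\mathcal I$, and their means differ by a positive constant times $\eta$. Thus $d_K(\Pi_0(\mathbf Y),\Pi_1(\mathbf Y))\ge c_2\eta$ with $\mathbb Q_0$-probability tending to one, where $c_2>0$ does not depend on $w$.

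*Proof of (a).* Let $r_n(w)=E\,d_K(\hat\Pi,\Pi)$ in model $w$. The triangle inequality and (12) give

$$r_n(w)+r_n(w')\ge\int d_K(\Pi_0(\mathbf Y),\Pi_1(\mathbf Y))\,\min(d\mathbb Q_0,d\mathbb Q_1)\ge c_2\eta/2-o(1).\tag{13}$$

*Proof of (b).* For fixed $n$, the law of the data is continuous in $w$ in total variation. So are all subset and full posteriors, uniformly in the data. Hence $r_n$ is continuous, and the sets

$$\mathcal W_\ell=\{w\in\mathcal W:\ r_n(w)\le c_2\eta/5\ \text{ for all }n\ge\ell\}$$

are closed in $\mathcal W$. If $k/m^{q-2}\to\infty$, then $\delta\to0$, so $w'\to w$. By (13), no $\mathcal W_\ell$ has an interior point. Baire's theorem gives a $w$ outside all of them, and at this fixed model $\limsup_nr_n(w)\ge c_2\eta/5$. ∎

## 6. Examples

**Example 1 (logistic regression).** Take standard normal covariates, as in the first example of Liang (2016). Restrict the normal prior to a cube that contains $\theta^*$ in its interior. Each derivative of the log-likelihood is bounded by a polynomial in the covariates, and $\nabla^2R$ is uniformly positive definite on the cube. So, after rescaling, A1–A3 hold for every $q$.

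With $k=n^{0.9}$ and $m=n^{0.1}$, condition A4 holds with $q=11$. For $\gamma=1$, Theorem 1 bounds the expected total variation error by $C(N^{-1/2}+m^{-1/2})$. The number of draws per subset needed for a given accuracy does not grow with $n$.

**Example 2 (work per machine).** Count one pass over a subset for each draw, so that each machine does work $Nm$. Require uniform consistency over the class in the Corollary, with $k=n^\alpha$ and $0<\alpha<1$.

- For $\gamma=k$ and $\alpha<1/2$, work of order $n^{1-\alpha}$ suffices.
- For $\gamma=k$ and $\alpha\ge1/2$, the Corollary forces $Nm/n\to\infty$. Each machine then does more work than a scan of the whole dataset.
- For $\gamma=1$ and every $\alpha$, it suffices to do work $n^{1-\alpha}$ times any factor that tends to infinity.

## 7. Discussion

- For regular models of fixed dimension and rules that see only independent draws, the uniform consistency threshold is $N\gg\gamma^{q-2}$, with no logarithmic gap.
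- The power $k$ saves draws below $\sqrt n$ subsets. From $\sqrt n$ on, it costs a polynomial factor in the worst case, and no change of merging rule removes that cost.
- Theorem 2 concerns a class of models. A rule designed for one fully known model may do better. Knowing the likelihood is not enough in general: if $w$ is recorded as a covariate, the models of Section 5.2 share one conditional likelihood and differ only in the covariate distribution.
- The constants and the block length $L$ grow with $p$ and $q$ and have not been optimized. We do not treat growing dimension, dependent draws, or $k=n^{1-o(1)}$.

## References

Agarwal, N., Bullins, B. and Hazan, E. (2017). Second-order stochastic optimization for machine learning in linear time. *J. Mach. Learn. Res.* 18.

Bardenet, R., Doucet, A. and Holmes, C. (2017). On Markov chain Monte Carlo methods for tall data. *J. Mach. Learn. Res.* 18.

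Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. *Ann. Statist.* 6.

Chan, R. S. Y., Pollock, M., Johansen, A. M. and Roberts, G. O. (2023). Divide-and-conquer fusion. *J. Mach. Learn. Res.* 24.

de Souza, D. A., Mesquita, D., Kaski, S. and Acerbi, L. (2022). Parallel MCMC without embarrassing failures. arXiv:2202.11154.

Halmos, P. R. (1946). The theory of unbiased estimation. *Ann. Math. Statist.* 17.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* 6.

James, G. S. and Mayne, A. J. (1962). Cumulants of functions of random variables. *Sankhyā A* 24.

Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. *J. Amer. Statist. Assoc.* 114.

Leonov, V. P. and Shiryaev, A. N. (1959). On a method of calculation of semi-invariants. *Theory Probab. Appl.* 4.

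Li, C., Srivastava, S. and Dunson, D. B. (2017). Simple, scalable and accurate posterior interval estimation. *Biometrika* 104.

Liang, F. (2016). Scalable Bayes via double-parallel computing. Presentation, December 17, 2016.

Neiswanger, W., Wang, C. and Xing, E. (2014). Asymptotically exact, embarrassingly parallel MCMC. *UAI*; arXiv:1311.4780.

Nemeth, C. and Sherlock, C. (2018). Merging MCMC subposteriors through Gaussian-process approximations. *Bayesian Anal.* 13.

Rudolf, D., Smith, A. and Quiroz, M. (2024). Perturbations of Markov chains. arXiv:2404.10251.

Scott, S. L., Blocker, A. W., Bonassi, F. V., Chipman, H. A., George, E. I. and McCulloch, R. E. (2016). Bayes and big data: the consensus Monte Carlo algorithm. *Int. J. Manag. Sci. Eng. Manag.* 11.

Srivastava, S., Cevher, V., Tran-Dinh, Q. and Dunson, D. B. (2015). WASP: scalable Bayes via barycenters of subset posteriors. *AISTATS*.

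Trojan, C., Fearnhead, P. and Nemeth, C. (2024). Diffusion generative modelling for divide-and-conquer MCMC. arXiv:2406.11664.

Vyner, C., Nemeth, C. and Sherlock, C. (2023). SwISS: a scalable Markov chain Monte Carlo divide-and-conquer strategy. *Stat* 12.

Wang, X., Guo, F., Heller, K. A. and Dunson, D. B. (2015). Parallelizing MCMC with random partition trees. arXiv:1506.03164.

Xue, J. and Liang, F. (2019). Double-parallel Monte Carlo for Bayesian analysis of big data. *Stat. Comput.* 29.

Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. *J. Mach. Learn. Res.* 14.
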